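# Optimal Relevance and Coverage Guarantees for Query-Independent Submodular Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular Mutual Information (SMI) is a standard objective for retrieving data that resemble a query set. Beck, Pham and Iyer related the objective value of four SMI functions to a subset's query relevance and query coverage. We determine how far such guarantees can be improved by *any* base function that is fixed before the queries are known. For budget $B$ and $B$ queries, we construct a dataset on which every such function, for some query set, scores a subset with relevance and coverage fractions at most $(1+o(1))/\log_2 B$ at least as highly as a subset that matches the queries one to one. Nearly the same limit holds for the Gaussian kernel. We then construct monotone submodular functions that attain the limit on every dataset, with the sharp constant for the average of the two metrics and within a factor of two for each separately. For $m\le B$ queries, the optimal coverage guarantee is $\Theta(\log(1+B/m)/\log(B+m))$.

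## 1 Introduction

Targeted data subset selection asks for a small part of a large dataset that resembles a set of exemplars, as when unlabeled data are mined for a rare class. A widely used objective is the Submodular Mutual Information $I_F(A;Q)=F(A)+F(Q)-F(A\cup Q)$ between the selected subset $A$ and the query set $Q$ [2, 3]. Kothawade et al. [4] developed many instantiations and compared them empirically. Two of their metrics concern us here. *Query relevance* asks how much of $A$ belongs to the target, and *query coverage* asks how much of $Q$ is represented in $A$.

Beck, Pham and Iyer [1] gave the first theoretical account of these metrics, bounding them in terms of $I_F(A;Q)$ for four instantiations. In their analysis, functions that track one metric closely track the other poorly. Later work connects particular SMI functions to Shannon entropy [5] and to class separation [6], and a coverage barrier is known for retrieval rules that rank items by proximity to a query [7]. To our knowledge, no earlier result says whether a better choice of $F$ could guarantee both metrics.

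We answer this question for every base function that does not depend on the query set. The best possible guarantee is logarithmically small. The obstruction comes from the expression $F(A)+F(Q)-F(A\cup Q)$ alone, so it applies to non-submodular and learned functions as well. We also show that the logarithmic guarantee is attainable. This improves on the worst case of the standard query-independent instantiations by a factor of order at least $B/\log B$.

## 2 Submodular Mutual Information

A *dataset* is a finite set $\mathcal V$ with symmetric similarities $s_{ij}\in[0,1]$ and $s_{ii}=1$. A task specifies a targeted class $\mathcal T\subseteq\mathcal V$ and a query set $Q\subseteq\mathcal T$ of size $m$. We then select $A\subseteq\mathcal V\setminus Q$ of size $B$. A set function is *submodular* if its marginal gains do not increase as the set grows, and *monotone* if they are nonnegative. Logarithms are base 2, and $0\log0=0$.

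Throughout, $F:2^{\mathcal V}\to\mathbb R$ is **query-independent**: it may depend arbitrarily on the dataset, $B$ and $m$, but not on $Q$ or $\mathcal T$. This is the original setting of SMI, in which $A$ and $Q$ lie in one ground set. It includes the graph cut instantiation GCMI, which is proportional to $\sum_{a\in A,q\in Q}s_{aq}$. It also includes the facility location and log-determinant instantiations, FLVMI and LOGDETMI, at the default $\eta=1$. It excludes FLQMI and COM, whose base functions are told which points are queries [4].

Following [1], relevance and coverage are
$$\chi(A)=|A\cap\mathcal T|,\qquad \delta(A)=\delta^Q_{\rm avg}=\frac1m\sum_{q\in Q}\max_{a\in A}s_{aq}.$$
We also use $r(A)=\sum_{a\in A}\max_{q\in Q}s_{aq}$. If every untargeted point has similarity at most $\beta_1<1$ to the queries, then $\chi\ge(r-B\beta_1)/(1-\beta_1)$.

A dataset is *binary* if all $s_{ij}\in\{0,1\}$. We view it as a graph and let $\mathcal T$ consist of the queries and their neighbors, so that $\chi=r$. This is perfect separation in the sense of [1]: $\alpha_1=\beta_1=0$ and $\alpha_2=\beta_2=1$.

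To describe an ideal subset, let
$$\mu(A)=\max_\pi\sum_{a\in A,\,q\in Q}\pi_{aq}s_{aq},$$
where $\pi$ ranges over couplings of the uniform distributions on $A$ and $Q$. Then $\mu\le\min(r/B,\delta)$. On binary data with $B=m$, the condition $\mu(A)=1$ says that $A$ is perfectly matched to $Q$.

An **inversion** of $F$ is a triple $(Q,A^+,A^-)$ with
$$I_F(A^-;Q)\ge I_F(A^+;Q),$$
where $A^+$ will be a good subset and $A^-$ a poor one. Inversions limit all bounds based on the objective value. Suppose $\delta(A)\ge\varphi(I_F(A;Q))$ for all $A$, where $\varphi$ is nondecreasing and may depend on the entire dataset and task. At $A^+$, this bound certifies coverage at most $\delta(A^-)$. The same holds for relevance. Letting a coverage bound depend on $\chi$, as in [1], does not help, since we may declare every point targeted.

**Table 1: Notation.**

| Term | Description |
|---|---|
| $M,\ n$ | $B+m$ and $\min(B,m)$ |
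| $h(a,q)$ | $(a+q)\log(a+q)-a\log a-q\log q$ |
| $H$ | $h(B,m)$, which equals $2B$ if $B=m$ |
| $\rho$ | $\log(M/n)/\log M$ |
| $L$ | $\log(Bm)+\frac H2\left(\frac1B+\frac1m\right)$, which equals $2\log(2B)$ if $B=m$ |

From $n\log(M/n)\le H\le n\log(eM/n)$ and $Bm\le M^2/4$, we obtain
$$\rho n\le H/\log M\le3\rho n,\qquad L\le3\log M.\tag{1}$$

## 3 Takeaways and Main Results

Suppose a subset scores at least as highly as a good subset $A^+$. Our results describe what can be guaranteed about it.

1. If $A^+$ is only known to have full coverage, or only full relevance, then no function improves on GCMI in the worst case (Theorem 1).
2. If $B=m$ and $A^+$ is perfectly matched to $Q$, the best guarantee on $\frac12(r/B+\delta)$ is $(1+o(1))/\log B$ (Theorems 2 and 4). On binary data with $B=k2^{k-1}$, it is exactly $1/k$ (Theorems 3 and 4).
3. In the same setting, one function guarantees that *each* of $r/B$ and $\delta$ is at least $1/(2\log(2B))$ (Theorem 5). GCMI and LOGDETMI guarantee coverage at most $1/B$, and FLVMI guarantees none (Appendix C).
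4. With the Gaussian kernel, every function has an inversion between subsets of coverage $1-o(1)$ and $o(1)$ (Theorem 2).
5. If $m\le B$ and $\mu(A^+)\ge1/2$, the best coverage guarantee is $\Theta(\rho)$ (Theorems 3 and 5). A constant guarantee therefore requires $B\ge m^{1+\Omega(1)}$.

## 4 SMI and the Limits of Relevance and Coverage

In this section, $F$ is an arbitrary real-valued set function. Proofs are in Appendix A. We first consider one metric at a time.

**Theorem 1.** *For all $B$ and $m$, there is a binary dataset of $O(M)$ points on which every $F$ has an inversion with*
$$\delta(A^+)=1,\qquad m\,\delta(A^-)\le\lceil m/B\rceil.$$
*There is another on which every $F$ has an inversion with $\chi(A^+)=B$ and $\chi(A^-)\le\lceil B/m\rceil$. GCMI has no worse inversion of either kind on any binary dataset.*

*GCMI has the weakest correlation with coverage in [1], yet its worst case cannot be improved.* However, the subset $A^+$ in the proof owes its coverage to a single point. One might hope to recognize at least those subsets in which every query has its own representative. Our main construction rules this out.

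**Theorem 2.** *Let $B=m$ be sufficiently large. There is a set of at most $B^3$ points in Euclidean space on which every $F$ has an inversion with both of the following properties.*

*(a) For the binary similarity $s_{ij}=\mathbf 1[\|i-j\|\le1]$,*
$$\mu(A^+)=1,\qquad \frac{\chi(A^-)}B=\delta(A^-)\le\frac{1+o(1)}{\log B}.$$

*(b) For the Gaussian similarity $s_{ij}=e^{-\gamma\|i-j\|^2}$ with any $\gamma\in(0,1]$,*
$$\mu(A^+)\ge e^{-\gamma},\qquad \max\left(\frac{r(A^-)}B,\ \delta(A^-)\right)=O\!\left(\frac{\log\log B}{\gamma\log B}\right).$$

*No query-independent SMI reliably prefers a near-copy of the query set to a subset that is almost entirely irrelevant.* Taking $\gamma=\sqrt{\log\log B/\log B}$ gives the fourth takeaway. If $F$ is computed from the similarities without regard to the names of the points, as all standard choices are, then the two subsets receive exactly the same score.

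The proof finds one set with two bisections whose halves are all congruent. One bisection separates every point from a close neighbor, and the other separates very few. After averaging over the symmetries of the dataset, none of the three terms of $I_F$ distinguishes them. A different construction on the same principle handles unequal sizes.

**Theorem 3.** *For every $\varepsilon\in(0,1/4]$ there is $\rho_0>0$ such that, whenever $\rho\le\rho_0$, some binary dataset gives every $F$ an inversion with*
$$\mu(A^+)\ge1-2\varepsilon,\qquad \chi(A^-)=m\,\delta(A^-)=\left\lceil\frac{H}{2(1-2\varepsilon)\log M}\right\rceil.$$
*Moreover, if $B=m=k2^{k-1}$ with $k\ge2$, some binary dataset gives every $F$ an inversion with $\mu(A^+)=1$ and $\chi(A^-)/B=\delta(A^-)=1/k$.*

These theorems also cover submodular conditional mutual information with a fixed private set $P$, which is the SMI of $X\mapsto F(X\cup P)-F(P)$.

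## 5 SMI and Optimal Relevance and Coverage

We now construct monotone submodular functions that meet these limits. Proofs are in Appendix B.

Let $\Psi$ be a set function with $\Psi(\emptyset)=0$ and all marginal gains in $[0,c]$. Using the standard device of adding a concave function of the cardinality [8], define
$$F(X)=c\left(|\mathcal V||X|-\binom{|X|}2\right)-\Psi(X).\tag{2}$$
The gains of $F$ at a set of size $x$ lie in $[c(|\mathcal V|-x-1),\,c(|\mathcal V|-x)]$. Hence $F$ is monotone submodular, and
$$I_F(A;Q)=cBm+\Psi(A\cup Q)-\Psi(A)-\Psi(Q).\tag{3}$$
The offset $cBm$ is the same for all subsets of size $B$.

Let $G_\theta$ be the graph joining distinct points with $s_{ij}>\theta$. For a graph $G$ on $\mathcal V$, let $\Phi^G(X)$ be the minimum of $\sum_i|Y_i|\log|Y_i|$ over families of subsets $Y_i\subseteq X$ such that every edge of $G[X]$ lies inside some $Y_i$. Define $F_1$ by (2) with
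$$\Psi(X)=\int_0^1\Phi^{G_\theta}(X)\,d\theta,\qquad c=2|\mathcal V|.$$

**Theorem 4.** *On every dataset, $F_1$ is monotone submodular, and for all disjoint nonempty $A$ and $Q$,*
$$H\mu(A)\ \le\ I_{F_1}(A;Q)-2|\mathcal V|Bm\ \le\ \big(r(A)+m\,\delta(A)\big)\log M.$$
*On binary data, the upper bound improves to $z\log z$, where $z=\chi(A)+m\,\delta(A)$.*

*The function $F_1$ is optimal for the sum of the two metrics, including the constant.* Every inversion satisfies $r(A^-)+m\delta(A^-)\ge\mu(A^+)H/\log M$, which asymptotically matches Theorems 2(a) and 3. On binary data with $B=m=k2^{k-1}$ and $\mu(A^+)=1$, we get $z\log z\ge k2^k$. Thus $z/(2B)\ge1/k$, which matches Theorem 3 exactly.

A large sum does not force both metrics to be large, so we give a second function. A *fragmentation* of $X$ in $G$ is a partition of $X$ into a deleted set $S$ and parts $Y_1,Y_2,\dots$, with no edge between distinct parts. For real $\lambda$, let $\Phi^G_\lambda(X)$ be the minimum of $\lambda|S|+\sum_i|Y_i|\log|Y_i|$ over fragmentations. Given $\Lambda>0$, define $F_2$ by (2) with
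$$\Psi(X)=\frac2{\Lambda^2}\int_0^1\!\!\int_0^\Lambda\Phi_\lambda^{G_\theta}(X)\,d\lambda\,d\theta,\qquad c=1.$$

**Theorem 5.** *On every dataset, $F_2$ is monotone submodular, and for all disjoint nonempty $A$ and $Q$,*
$$\frac{2H}{\Lambda^2}\big(\Lambda\mu(A)-L\big)\ \le\ I_{F_2}(A;Q)-Bm\ \le\ \min\big(r(A),\,m\,\delta(A)\big).$$
*If $\Lambda=2L/\mu_0$, every inversion with $\mu(A^+)\ge\mu_0>0$ therefore satisfies*
$$\min\big(r(A^-),\,m\,\delta(A^-)\big)\ge\frac{\mu_0^2H}{2L}.$$

*A single objective value can certify both metrics at the optimal order.* In particular, whenever some subset has $\mu\ge\mu_0$, every maximizer of $I_{F_2}(\cdot\,;Q)$ enjoys this guarantee. For $B=m$ and $\mu_0=1$, both fractions are at least $1/(2\log(2B))$.

For $m\le B$ and $\mu_0=1/2$, equation (1) gives coverage at least $\rho/24$. Theorem 3 with $\varepsilon=1/4$ gives the matching limit $O(\rho)$ when $\rho\le\rho_0$, and that limit is trivial otherwise. This proves the fifth takeaway.

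## 6 Discussion

Several questions remain open. There is a factor of two between our bounds for each metric separately, and a factor of $\log\log B$ for the Gaussian kernel at fixed bandwidth. The functions $F_1$ and $F_2$ establish tightness, but we do not know how to evaluate or maximize them efficiently, and their offsets make multiplicative approximation guarantees uninformative. Proposition 6 shows that some departure from the usual normalization is unavoidable. Finally, our limits concern guarantees derived from objective values. Proposition 7 gives a limit for exact maximizers when $m\ge B^2$, but we leave the best guarantee for maximizers with $m\le B$ open.

In summary, a query-independent SMI can certify a logarithmically small fraction of the ideal relevance and coverage, and no more. By contrast, FLQMI at $\eta=1$ equals $r+m\delta$ by definition. Its good behavior in [1] thus depends on letting the base function distinguish queries from candidates, as the auxiliary-set framework of [4] does. No base function chosen in advance of the queries can reproduce it.

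## References

[1] N. Beck, T. Pham, R. Iyer. Theoretical analysis of submodular information measures for targeted data subset selection. arXiv:2402.13454, 2024.

[2] R. Iyer, N. Khargonkar, J. Bilmes, H. Asnani. Submodular combinatorial information measures with applications in machine learning. ALT, 2021.

[3] A. Gupta, R. Levin. The online submodular cover problem. SODA, 2020.

[4] S. Kothawade, V. Kaushal, G. Ramakrishnan, J. Bilmes, R. Iyer. PRISM: A rich class of parameterized submodular information measures for guided data subset selection. AAAI, 2022.

[5] R. Iyer. Explicit entropic constructions for coverage, facility location, and graph cuts. arXiv:2601.12724, 2026.

[6] R. Iyer, T. Pham, A. Majee. Understanding submodular information measure based objectives for representation learning: A variance and separation perspective. arXiv:2607.27660, 2026.

[7] B. Zhang, J. Jia, F. Zhu. Covering the unseen: Information demand coverage optimization for retrieval-augmented generation. arXiv:2606.29328, 2026.

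[8] R. Iyer, J. Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. UAI, 2012.

[9] R. R. Varshamov. Estimate of the number of signals in error correcting codes. Dokl. Akad. Nauk SSSR 117, 1957.

[10] E. Hrushovski. Extending partial isomorphisms of graphs. Combinatorica 12, 1992.

[11] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. C. R. Acad. Sci. Paris 258, 1964.

[12] R. L. Graham. On primitive graphs and optimal vertex assignments. Ann. New York Acad. Sci. 175, 1970.

## Appendix A: Proofs of the Limits

### Proof of Theorem 1

Fix $\ell\in\{B,m\}$, and let $\mathcal V=\mathbb Z_N$, where $N$ is the least multiple of $\ell$ exceeding $2M$. Call the multiples of $\ell$ *hubs*, and join each hub $v$ to $v-1,\dots,v-M$. Within any $M$ consecutive points, two points are adjacent exactly when the later one is a hub.

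Let $Q_t=\{t+1,\dots,t+m\}$. Let $A_t^{\leftarrow}$ and $A_t^{\rightarrow}$ be the $B$ points immediately before and after it. On either side, as $t$ varies, the subset runs once through all intervals of length $B$, and its union with $Q_t$ runs once through all intervals of length $M$. Hence
$$\sum_tI_F(A_t^{\leftarrow};Q_t)=\sum_tI_F(A_t^{\rightarrow};Q_t),$$
and each side scores at least as highly as the other for some $t$.

If $\ell=B$, then $A_t^{\rightarrow}$ contains a hub and covers all of $Q_t$. The set $A_t^{\leftarrow}$ covers only the hubs of $Q_t$, of which there are at most $\lceil m/B\rceil$.

If $\ell=m$, then $Q_t$ contains a hub, so all of $A_t^{\leftarrow}$ is targeted. In $A_t^{\rightarrow}$ only the hubs are targeted, and there are at most $\lceil B/m\rceil$ of them.

Finally, GCMI is proportional to the number of edges between $A$ and $Q$. Full coverage requires $m$ edges, and any $m$ edges meet at least $\lceil m/B\rceil$ queries. The argument for relevance is symmetric. ∎

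### An averaging lemma

**Lemma A.** *Let $\Gamma$ be a group of permutations of $\mathcal V$. Suppose that $A^+\sqcup Q^+=A^-\sqcup Q^-$, that $A^+$ and $A^-$ lie in one $\Gamma$-orbit, and that $Q^+$ and $Q^-$ lie in one $\Gamma$-orbit. Then for every $F$ there are $g,g'\in\Gamma$ with $gQ^+=g'Q^-=:Q$ and*
$$I_F(g'A^-;Q)\ge I_F(gA^+;Q).$$
*If $F$ is $\Gamma$-invariant, equality holds.*

*Proof.* Fix $\sigma\in\Gamma$ with $\sigma Q^-=Q^+$. Choose $g$ uniformly from $\Gamma$ and put $g'=g\sigma$, which is also uniform. Since $\mathbb E\,F(gX)$ depends only on the orbit of $X$, the expectations of $I_F(gA^+;gQ^+)$ and $I_F(g'A^-;g'Q^-)$ agree term by term. Some $g$ therefore gives the inequality. For invariant $F$, the terms agree for every $g$. ∎

When $\Gamma$ preserves similarities, it preserves $\mu$, $r$ and $\delta$. It then suffices to compute these quantities for the pairs $(A^+,Q^+)$ and $(A^-,Q^-)$.

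### Proof of Theorem 2

Put $k=\lfloor\log B-3\log\log B\rfloor\ge2$. Write $B=uk2^k+w$ with $0\le w<k2^k$, so that $w/B\le1/\log^2B$.

**Two chains of subspaces.** For $0\le j\le k$, let $E_j\subseteq\mathbb F_2^k$ be the span of the first $j$ unit vectors. We also construct a chain $\mathbb F_2^k=C_0\supset C_1\supset\dots\supset C_k=\{0\}$, with $C_j$ of codimension $j$, by a Gilbert–Varshamov argument [9].

Let $\omega(C)=\sum_{x\in C\setminus\{0\}}(2k)^{-|x|}$, where $|x|$ is the Hamming weight. Take $C_1$ to be the even-weight code, so $\omega(C_1)\le\sum_{i\ge2}2^{-i}=1/2$. A random hyperplane of $C_j$ contains a given nonzero word with probability less than $1/2$. We may therefore continue the chain so that $\omega(C_j)\le2^{-j}$.

Let $d_j\le k$ be the minimum weight of a nonzero word of $C_j$. Since $(2k)^{-d_j}\le\omega(C_j)$, we have
$$d_0=1,\qquad d_j\ge\max\big(2,\ j/\log(2k)\big)\quad(1\le j<k).\tag{4}$$

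**The dataset.** Take $uk+w$ *blocks*, each a copy of $\mathbb F_2^k\times\mathbb F_2^k$. Embed the point $x\in\{0,1\}^{2k}$ of block $b$ as $e_b\otimes(x-\frac12\mathbf 1)$. Squared distances equal Hamming distances within a block, and equal $k$ between blocks. There are $(uk+w)4^k\le B^3$ points.

Let $\Gamma$ be generated by permutations of the blocks, together with translations and coordinate permutations within any single block. All of these are isometries.

**The two bisections.** Put $P_j=E_j\times C_j$, which has $2^k$ points. For $0\le j<k$, both $P_j$ and $P_{j+1}$ are hyperplanes of $D_j=E_{j+1}\times C_j$. Assign $u$ blocks to each *type* $j\in\{0,\dots,k-1\}$. In a block of type $j$, take
$$Q^+=P_j,\quad A^+=D_j\setminus P_j,\qquad Q^-=P_{j+1},\quad A^-=D_j\setminus P_{j+1}.$$
In each of the remaining $w$ blocks, choose two points at distance 1. Put one in both $A^+$ and $A^-$, and the other in both $Q^+$ and $Q^-$. All four sets have size $B$, and $A^+\sqcup Q^+=A^-\sqcup Q^-$.

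Each of $A^+$ and $Q^+$ consists of $w$ singletons and $u$ translates of each of $P_0,\dots,P_{k-1}$, all in distinct blocks. The same holds for $A^-$ and $Q^-$ with $P_1,\dots,P_k$. Exchanging the two halves of the coordinates maps $P_0=\{0\}\times\mathbb F_2^k$ to $P_k=\mathbb F_2^k\times\{0\}$. All four sets therefore lie in one orbit, and Lemma A applies.

**The metrics.** In a block of type $j$, we have $A^+=Q^++(e_{j+1},0)$. Thus $A^+$ and $Q^+$ are perfectly matched at distance 1, which proves both claims about $\mu$.

In the same block, a point of $A^-$ and a point of $Q^-$ differ in their second halves by a nonzero word of $C_j$. Other blocks are at squared distance $k\ge d_j$. Each point of $A^-\cup Q^-$ in this block is therefore at squared distance at least $d_j$ from the whole opposite side.

By (4), a neighbor at distance 1 on the opposite side occurs only in blocks of type 0 and in the $w$ extra pairs. There, every point of $A^-\cup Q^-$ has one. For the binary similarity, it follows that
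$$\frac{\chi(A^-)}B=\delta(A^-)=\frac{u2^k+w}B\le\frac1k+\frac1{\log^2B}.$$
For the Gaussian similarity, both $r(A^-)/B$ and $\delta(A^-)$ are at most
$$\frac1k\sum_{j=0}^{k-1}e^{-\gamma j/\log(2k)}+\frac wB\le\frac1k\left(1+\frac{\log(2k)}\gamma\right)+\frac1{\log^2B}.$$
Since $k=(1-o(1))\log B$, the theorem follows. ∎

### Proof of Theorem 3

We use Hrushovski's theorem [10]: *every finite graph $X$ is an induced subgraph of a finite graph $G$ such that every isomorphism between induced subgraphs of $X$ extends to an automorphism of $G$.* We take $G$ as the dataset. By Lemma A, it suffices to give two partitions of a graph $X$ into a *small* side of size $n$ and a *large* side of size $M-n$, with corresponding sides isomorphic. The side of size $B$ plays the role of $A$.

**The construction.** Consider a rooted binary tree with positive integer labels. The root is internal and has label $t$. Each internal node has a *small* child and a *large* child, whose labels sum to its own. Let $X$ contain a disjoint copy of $K_{j,j}$ for each node, where $j$ is its label.

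- In the good partition, split the copy at each internal node into $K_{j_1,j_1}$ on the small side and $K_{j_2,j_2}$ on the large side, where $j_1$ and $j_2$ label its small and large children. Split the copy at each leaf into its two color classes.
- In the poor partition, split the root's copy into its two color classes. Put the whole copy of each small child on the small side, and that of each large child on the large side.

The leaf labels sum to $t$. In both partitions, the small side therefore consists of one $K_{j,j}$ for each small child, together with $t$ isolated vertices. The large sides agree in the same way. In the poor partition, exactly $t$ vertices on each side have a neighbor across.

**The exact case.** Let $t=2^{k-1}$, and halve labels until they equal 1. The tree has $k$ levels, so each side has $kt=B$ vertices. The good partition has a perfect matching across every copy, and $t=B/k$.

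**The general case.** Let $p=n/M=M^{-\rho}$ and $t=\lceil H/(2(1-2\varepsilon)\log M)\rceil$. Since $\rho\ge1/\log M$, small $\rho$ forces large $M$. By (1), for sufficiently small $\rho_0$ we have
$$M^{1-\varepsilon}\le t\le\varepsilon n/2,\qquad pM^\varepsilon\ge1.$$
Starting from the root, repeatedly expand a leaf of label $j\ge M^\varepsilon$ into a small child $j_1=\lfloor pj\rfloor$ and a large child $j_2=j-j_1$. Let $W$ be the sum of the expanded labels.

An expansion lowers $\sum_{\rm leaves}j\log j$ by $h(j_1,j_2)\le jH/M$, because binary entropy increases on $[0,1/2]$. Expanding until no leaf is eligible would lower this sum by at least $t\log(t/M^\varepsilon)\ge H/2$, and so would give $W\ge M/2$.

We instead stop just before $2W$ first exceeds $(1-\varepsilon)M$. The root has then been expanded, and
$$(1-\varepsilon)M-2t\le2W\le(1-\varepsilon)M.$$
There have been at most $W/M^\varepsilon\le t/2$ expansions. Hence the small side has at most $2pW+t\le n$ vertices, and the large side has at most $2(1-p)W+2t\le M-n$. Add isolated vertices, placed identically in both partitions, to reach the exact sizes.

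At each internal node, $j_1/n\le j_2/(M-n)$. Each color class of its small piece is completely joined to a color class of its large piece. We can therefore couple mass $2j_1/n$ along the edges of this copy. Completing the coupling arbitrarily gives
$$\mu(A^+)\ge\frac{2pW-t}n\ge1-\varepsilon-\frac{2t}n\ge1-2\varepsilon.\qquad∎$$

## Appendix B: Proofs of the Guarantees

The function $h$ is nondecreasing in each argument and homogeneous of degree one. Let $\pi$ be any coupling of the uniform distributions on $A$ and $Q$. For $Y\subseteq A\cup Q$, write $a=|Y\cap A|$ and $q=|Y\cap Q|$. Then
$$h(a,q)\ge H\min(a/B,\,q/m)\ge H\,\pi\big((Y\cap A)\times(Y\cap Q)\big).\tag{5}$$
For $B=m$, the first inequality is the familiar $h(a,q)\ge2\min(a,q)$. Our use of it is in the spirit of the classical $n\log n$ bounds of Hansel [11] and Graham [12].

Fix a coupling $\pi$ attaining $\mu(A)$. For a graph $G$, let $\pi(G)$ be the mass on adjacent pairs. Let $Z_A^G\subseteq A$ and $Z_Q^G\subseteq Q$ be the endpoints of the edges between $A$ and $Q$. Integrating over thresholds gives
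$$\int_0^1\pi(G_\theta)\,d\theta=\mu(A),\qquad\int_0^1|Z_A^{G_\theta}|\,d\theta=r(A),\qquad\int_0^1|Z_Q^{G_\theta}|\,d\theta=m\,\delta(A).\tag{6}$$
Below we fix $G$ and omit it from the notation.

### Proof of Theorem 4

Restricting a family to a subset shows that $\Phi$ is monotone. The edges at a new vertex can be covered by pairs at cost 2 each. The gains of $\Psi$ thus lie in $[0,2|\mathcal V|]$, so (2) and (3) apply.

Optimal families for $A$ and $Q$, together with the single set $Z=Z_A\cup Z_Q$, cover all edges within $A\cup Q$. Therefore
$$\Phi(A\cup Q)-\Phi(A)-\Phi(Q)\le|Z|\log|Z|\le|Z|\log M.$$

Conversely, let $(Y_i)$ be optimal for $A\cup Q$. Its restrictions are feasible for $A$ and for $Q$, and every edge between $A$ and $Q$ lies in some $Y_i$. By (5),
$$\Phi(A\cup Q)-\Phi(A)-\Phi(Q)\ge\sum_ih(|Y_i\cap A|,|Y_i\cap Q|)\ge H\pi(G).$$
Integrate both bounds using (6). On binary data, $G_\theta$ is the same graph for all $\theta\in[0,1)$, and $|Z|=z$. ∎

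### Proof of Theorem 5

For $\lambda\ge0$, the gains of $\Phi_\lambda$ lie in $[0,\lambda]$, since fragmentations restrict to subsets and a new vertex can be deleted. The gains of $\Psi$ thus lie in $[0,1]$, so (2) and (3) apply.

**Upper bound.** Combine optimal fragmentations of $A$ and $Q$, and move either $Z_A$ or $Z_Q$ into the deleted set. The result is a fragmentation of $A\cup Q$, so for $\lambda\ge0$,
$$\Phi_\lambda(A\cup Q)-\Phi_\lambda(A)-\Phi_\lambda(Q)\le\lambda\min(|Z_A|,|Z_Q|).$$
Integrating and using (6) gives the upper bound.

**Lower bound.** Let $(S,(Y_i))$ be optimal for $\Phi_\lambda(A\cup Q)$, and write $a_i=|Y_i\cap A|$ and $q_i=|Y_i\cap Q|$. Every edge between $A$ and $Q$ either meets $S$ or lies inside a part. By (5),
$$\sum_ih(a_i,q_i)\ge H\left(\pi(G)-\frac{|S\cap A|}B-\frac{|S\cap Q|}m\right).$$
Substituting this into
$$\Phi_\lambda(A\cup Q)=\lambda|S|+\sum_i\big(a_i\log a_i+q_i\log q_i+h(a_i,q_i)\big)$$
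and restricting the fragmentation to $A$ and to $Q$ yields
$$\Phi_\lambda(A\cup Q)\ge H\pi(G)+\Phi_{\lambda-H/B}(A)+\Phi_{\lambda-H/m}(Q).\tag{7}$$

The shifts in (7) telescope under integration. We have $\Phi_\lambda(A)\le B\log B$ for all $\lambda$, and $\Phi_\lambda(A)=\lambda B$ for $\lambda\le0$. With $v=H/B$,
$$\int_0^\Lambda\big(\Phi_\lambda(A)-\Phi_{\lambda-v}(A)\big)\,d\lambda=\int_{\Lambda-v}^\Lambda\Phi_\lambda(A)\,d\lambda-\int_{-v}^0\Phi_\lambda(A)\,d\lambda\le H\log B+\frac{H^2}{2B}.$$
The same holds for $Q$ with $m$ in place of $B$. Hence (7) gives
$$\int_0^\Lambda\big(\Phi_\lambda(A\cup Q)-\Phi_\lambda(A)-\Phi_\lambda(Q)\big)\,d\lambda\ge H\big(\Lambda\pi(G)-L\big).$$
Multiply by $2/\Lambda^2$ and integrate over thresholds to obtain the lower bound. The last claim follows by applying the lower bound to $A^+$ and the upper bound to $A^-$. ∎

## Appendix C: Additional Details

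### C.1 Standard instantiations

**Proposition 6.** *Let $B=m$, and let the dataset consist of $B$ disjoint stars with $B$ leaves each. Suppose $F$ is submodular and $I_F(X;Y)=0$ whenever $X$ and $Y$ are disjoint with no edge between them. Then $F$ has an inversion with $\mu(A^+)=1$ and $\delta(A^-)=1/B$.*

*Proof.* Let $Q$ be the set of centers. For each center $q$, let $w_q$ be the minimum of $I_F(\{a\};\{q\})$ over its leaves $a$. Form $A^+$ from one minimizing leaf per star. By hypothesis, $F$ is additive over sets with no edges between them, so $I_F(A^+;Q)=\sum_qw_q$.

Let $q^*$ maximize $w_q$, and let $A^-$ consist of its leaves. Additivity and submodularity give
$$I_F(A^-;Q)=\sum_{a\in A^-}F(\{a\})-\big(F(A^-\cup\{q^*\})-F(\{q^*\})\big)\ge\sum_{a\in A^-}I_F(\{a\};\{q^*\})\ge Bw_{q^*}.$$
This is at least $I_F(A^+;Q)$. ∎

The proposition applies to GCMI, and to LOGDETMI with any ridge that makes the similarity matrix positive definite. It also shows that a submodular function with a better guarantee cannot assign zero information to all unrelated sets.

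FLVMI is $\sum_{i\in\mathcal V}\min(\max_{a\in A}s_{ia},\max_{q\in Q}s_{iq})$. Take a perfect matching between $A^+$ and $Q$, and let $A^-$ consist of $B$ new points. Add $2B$ further points, each adjacent only to one fixed query and one fixed point of $A^-$. Both subsets score $2B$, yet $\chi(A^-)=\delta(A^-)=0$. This is consistent with [1], whose FLVMI coverage bound concerns $\mathcal T\setminus A$ rather than $Q$.

### C.2 Exact maximizers

**Proposition 7.** *Let $N\ge1$ and $m=BN+B^2-B$, and let the dataset consist of $B$ disjoint copies of $K_{N,B^2}$. Suppose $F(X)$ depends only on the isomorphism type of the graph induced on $X$. Then, for some $Q$, a maximizer of $I_F(\cdot\,;Q)$ covers $N$ queries, while another subset covers $BN$.*

*Proof.* Let $C$ be the union of the first color classes, each of size $N$. Among sets $Y\subseteq\mathcal V\setminus C$ of size $B^2$, choose one minimizing $F(C\cup Y)$. Some $B$ points of $Y$ lie in a single copy. Call them $A^-$, and put $Q=C\cup(Y\setminus A^-)$.

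Every candidate $A\subseteq\mathcal V\setminus Q$ of size $B$ is an independent set, so $F(A)$ is constant over candidates. By the choice of $Y$, the set $A^-$ minimizes $F(A\cup Q)$ and hence maximizes $I_F(A;Q)$. It covers $N$ queries. Every copy still has a point outside $Q$, and choosing one from each covers $BN$ queries. ∎
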